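\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\def\R{{\mathbb R}}\def\idty{{\operatorname{Id}}}\def\eps{\varepsilon}
\def\cB{{\mathcal B}}\def\cE{{\mathcal E}}\def\cG{{\mathcal G}}\def\cL{{\mathcal L}}
\def\cM{{\mathcal M}}\def\cN{{\mathcal N}}\def\cO{{\mathcal O}}\def\cQ{{\mathcal Q}}
\def\cR{{\mathcal R}}\def\cS{{\mathcal S}}\def\cW{{\mathcal W}}\def\cX{{\mathcal X}}\def\cZ{{\mathcal Z}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{notations}{Notation}
\newtheorem{assumption}[theorem]{Assumption}

\title{\LARGE\bf Well-Posedness Of Minimum-Energy Control: A Sharp Short-Time Threshold And A Rigidity Theorem For Sigmoidal Networks}
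\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a controllable linear system, every transfer has a single minimum-energy control, given by a Gramian formula. We determine how much of this survives nonlinearity in two settings. First, consider a smooth control-affine system started at a generic point of the set where the Kalman rank condition holds. Lie brackets define an integer $m\ge0$ at that point. On short horizons $T$, a mixed-Gramian Picard iteration in an explicit chart converges to the unique global minimizer for all targets whose energy is below a small multiple of $T^{2m-1}$. If $m\ge1$, this order is sharp: below a larger multiple, uniqueness or continuous dependence on the target fails. Second, consider networks $\dot x=Ax+b+\sum_jw_j\sigma_j(c_j^\top x)+Bu$ with smooth saturating sigmoids, nonzero weights and pairwise nonparallel $c_j$. Some horizon gives every pair of endpoints exactly one minimizer if and only if $(A,B)$ is controllable, each $c_j$ is a left eigenvector of $A$, and each $w_j$ is a multiple of $BB^\top c_j$. In that case a Gramian iteration converges for all endpoints on short horizons. Both results hold in every dimension and for any number of inputs.
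\end{abstract}

\section{Introduction}

Kalman's theory~\cite{kalman} gives three things for a controllable linear system. Any two states are joined by exactly one control of least $L^2$ norm, this control depends continuously on the states, and inverting a Gramian computes it. None of them is automatic for
\begin{equation}\tag{$\Sigma$}\label{eq:sys}
\dot x(t)=N_t(x(t))+B_t(x(t))u(t),\quad x(0)=x^0,
\end{equation}
where $t\in[0,T]$, $x(t)\in\R^d$ and $u(t)\in\R^k$.

Tamekue, Yu and Ching~\cite{tyc}, building on~\cite{tc}, extended the formula to~\eqref{eq:sys} as a fixed-point equation with a mixed, trajectory-dependent Gramian. They obtain a unique minimizer within a class of controls, provided that the Gramians are uniformly invertible on the class, the synthesis map preserves it, and an iterate contracts. They give coercivity criteria for planar and fully actuated systems. High-dimensional underactuated systems are left open, although computations succeed on such examples~\cite{yu}. Behind these hypotheses lies a question independent of any algorithm: \emph{for which systems, and up to what energy, is there a unique and stable minimizer to compute?}

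Earlier results give parts of an answer. Near a controllable linearization, small reachable sets are convex~\cite{polyak}. Sufficient conditions for short-time convexity~\cite{gusev} and for the self-map property~\cite[Theorem~3.20]{tc} use the smallest eigenvalue of a Gramian. Under a H\"ormander condition, the minimum energy is smooth on an open dense set of targets~\cite{bb}. On the negative side, cut points or abnormal minimizers occur at arbitrarily small energy for driftless nonholonomic systems~\cite{abb}, and nonlinear tracking problems have multiple solutions for suitable reference data~\cite{ch}. We know of no earlier matching bounds, or necessary and sufficient conditions, of the following kind.

Our contributions are: (i) an integer $m$, the \emph{bracket defect}, attached to generic points where the Kalman rank condition holds; (ii) a proof that at such points, on short horizons and in an explicit chart, invertibility, self-mapping and contraction all hold up to an energy of order $T^{2m-1}$; (iii) for $m\ge1$, a matching converse, showing that the problem itself becomes ill posed at that order; and (iv) an algebraic classification of the saturating networks of Assumption~\ref{ass:net} whose minimizers are unique for all endpoints on some horizon. For a Hopfield network with connectivity $W$ and controllable linear part, the last condition reads $W=BB^\top\operatorname{diag}(\beta)$.

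Several ingredients have a history. Inclusions like those defining $m=0$ appear in bang-bang theorems~\cite{sussmann,av}. The rescaling follows~\cite{nsw,bs}, and the quadratic form behind (iii) is of the type studied in~\cite{bm}. The necessity part of (iv) is in the spirit of rigidity without conjugate points~\cite{hopf,bp}. Its sufficiency part removes a gradient drift as in Bene\v s's filters~\cite{benes}.

Section~\ref{s:GA} fixes the setting, and Section~\ref{s:rep} introduces the defect, the chart and the Gramians. The two main theorems are in Section~\ref{s:main}, followed by examples in Section~\ref{s:ex} and conclusions in Section~\ref{s:concl}. The Appendix contains the remaining proofs.

\section{General assumptions and well-posedness}\label{s:GA}

\begin{assumption}\label{ass:gen}
The maps $N$ and $B$ are $C^\infty$ on $\R\times\R^d$, and $D_xN_t$ and $B_t$ are bounded.
\end{assumption}

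\begin{notations}
Controls belong to $\cX:=L^2((0,T);\R^k)$, and $\|u\|^2$ is the \emph{energy} of $u$. A \emph{minimizer} has least energy among all controls in $\cX$ with the same endpoints. We write $\cE(u):=x_u(T)$ for the endpoint map, $\Phi_t$ for the flow of $N_t$ from time $0$, $e_i$ for canonical basis vectors, and $[X,Y]:=DY\,X-DX\,Y$.
\end{notations}

We use the following standard facts; see~\cite{trelat,abb}. The endpoint is smooth in $(x^0,u)$, and it is sequentially continuous when $\cX$ has its weak topology. Hence every reachable target has a minimizer. A control is \emph{regular} if $D\cE(u)$ is onto, that is, if the endpoint Gramian $D\cE(u)D\cE(u)^*$ is invertible. An \emph{extremal} is a solution $(x,p)$ of the Hamiltonian system of $p^\top N_t+\frac12|B_t^\top p|^2$. Its control $u=B_t^\top p$ satisfies $u=D\cE(u)^*p(T)$, and any control of this form comes from an extremal. A regular minimizer comes from exactly one extremal, for which
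\begin{gather}
p(T)=\big(D\cE(u)D\cE(u)^*\big)^{-1}D\cE(u)u,\label{eq:mult}\\
\|v\|^2-p(T)^\top D^2\cE(u)(v,v)\ge0\quad\forall v\in\ker D\cE(u).\label{eq:second}
\end{gather}

\begin{definition}
Let $\cR_R:=\{\cE(u):\|u\|^2\le R\}$. The problem is \emph{well posed up to energy $R$} if each target in $\cR_R$ has exactly one minimizer and the resulting map $\cR_R\to\cX$ is continuous. The \emph{critical energy} $R^*(T)$, for the given $x^0$, is the supremum of such $R$.
\end{definition}

\begin{lemma}\label{lem:cont}
Suppose $(x^0,x^1)$ has exactly one minimizer $u$, and $u$ is regular. Then nearby pairs have minimizers, and these converge to $u$ in $\cX$ as the pairs tend to $(x^0,x^1)$.
\end{lemma}

\begin{proof}
The implicit function theorem joins nearby pairs by controls tending to $u$. Their minimizers therefore satisfy $\limsup\|u_n\|\le\|u\|$. Any weak limit point joins $x^0$ to $x^1$ with energy at most $\|u\|^2$, so it equals $u$. The norms then converge, and the convergence is strong.
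\end{proof}

\section{Bracket defect, representation and Gramians}\label{s:rep}

Let $\cL X:=\partial_tX+[N_t,X]$, and set
\[
\begin{gathered}
g_a^j:=\cL^j(B_te_a)\big|_{t=0},\\
K_j(x):=\operatorname{span}\{g_a^i(x):0\le i\le j,\ 1\le a\le k\}.
\end{gathered}
\]
The \emph{Kalman rank condition} holds at $x$ if $K_j(x)=\R^d$ for some $j$. This is the usual test for the linearization along the uncontrolled trajectory.

\begin{definition}
At such a point, the \emph{bracket defect} $m(x)$ is the least integer $m\ge0$ with
\begin{equation}\label{eq:defect}
[g_a^i,g_{a'}^j](x)\in K_{i+j+m}(x)\qquad\forall i,j,a,a'.
\end{equation}
The point is \emph{ordinary} if $m$ and all $\dim K_j$ are constant near it.
\end{definition}

The ranks are lower semicontinuous, and so is $m$ where the ranks are constant. All are locally bounded integers. Ordinary points are thus open and dense in the set where the rank condition holds.

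Fix an ordinary point $x^0$ of defect $m$. Choose fields $Y_1,\dots,Y_d$ of the form $Y_i=g_{a_i}^{\ell_i}$ such that $\{Y_i:\ell_i\le j\}$ is a basis of $K_j$ near $x^0$ for every $j$. We call $E_j:=\operatorname{span}\{e_i:\ell_i=j\}$ the $j$th \emph{level} of $\R^d$. Let $\psi(\xi)$ be the time-one flow of $\sum_i\xi_iY_i$ from $x^0$. This is a chart on a small ball about $\xi=0$. Writing $x(t)=\Phi_t(\psi(\xi(t)))$ turns~\eqref{eq:sys} into
\[
\dot\xi=\Gamma(t,\xi)u,\qquad\xi(0)=0,
\]
where $\Gamma(t,\xi):=D\psi(\xi)^{-1}\hat B_t(\psi(\xi))$ and $\hat B_t:=(D\Phi_t)^{-1}B_t\circ\Phi_t$.

For controls whose trajectory stays in the chart, put
\[
F(u):=\xi_u(T),\qquad L_uv:=\int_0^T\Gamma(t,\xi_u(t))v(t)\,dt,
\]
so that $F(u)=L_uu$. In this chart, the Gramians and the synthesis map of~\cite{tyc} for the target $\Phi_T(\psi(y))$ are
\[
\begin{gathered}
\cM(u):=DF(u)DF(u)^*,\quad\cN(u):=L_uL_u^*,\\
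\cG(u):=L_uDF(u)^*,\quad\cZ(u):=DF(u)^*\cG(u)^{-1}y.
\end{gathered}
\]
At $u=0$ all three Gramians equal the Gramian $\cW_T$ of the linearization.

Let $\Delta_T:=\operatorname{diag}(T^{m+\ell_i})$. The substitution $t=T\tau$, $\xi=\Delta_T\zeta$, $u(t)=T^{m-1}v(\tau)$ gives $\|u\|^2=T^{2m-1}\|v\|^2$ and
\begin{equation}\tag{$\Sigma_T$}\label{eq:scaled}
\zeta'=\Gamma_T(\tau,\zeta)v,\quad\zeta(0)=0,\quad\tau\in[0,1],
\end{equation}
with $\Gamma_T(\tau,\zeta):=T^m\Delta_T^{-1}\Gamma(T\tau,\Delta_T\zeta)$. The next lemma, proved in Appendix~\ref{a:scale}, shows that these systems have a limit $(\Sigma_0)$.

\begin{lemma}\label{lem:scale}
For some $r>0$, and for every $r>0$ if $m\ge1$, there is $T_r>0$ such that $\Gamma_T(\tau,\zeta)$ extends smoothly to $T\in[0,T_r]$, $\tau\in[0,1]$, $|\zeta|\le r$. Moreover,
\[
\Gamma_0(\tau,0)=P(\tau)=\textstyle\sum_j\tau^jP_j,\qquad\operatorname{Ran}P_j=E_j.
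\]
If $m\ge1$, there is a nonzero skew bilinear map $[\cdot,\cdot]_0$ on $\R^d$ with $[E_i,E_j]_0\subset E_{i+j+m}$ such that
\begin{equation}\label{eq:limit}
\Gamma_0(\tau,\zeta)=\Big(\sum_{n\ge0}\frac{(-\operatorname{ad}_\zeta)^n}{(n+1)!}\Big)^{-1}P(\tau),
\end{equation}
where $\operatorname{ad}_\zeta:=[\zeta,\cdot]_0$.
\end{lemma}

In particular $\int_0^1PP^\top d\tau$ is positive definite, so the zero control is regular for $(\Sigma_0)$.

\section{Main Results: well-posedness}\label{s:main}

\subsection{General systems on short horizons}

The upper bound on the critical energy rests on the following lemma, proved in Appendix~\ref{a:ray}.

\begin{lemma}\label{lem:ray}
Let $m\ge1$. There is $\pi\in\R^d$ such that the extremals of $(\Sigma_0)$ with $p(0)=\lambda\pi$, $\lambda\in[0,1]$, exist on $[0,1]$ and have regular controls. For $\lambda=1$, the quadratic form in~\eqref{eq:second} is negative definite on a $(d+1)$-dimensional space of controls.
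\end{lemma}

\begin{theorem}[Critical energy]\label{thm:local}
Under Assumption~\ref{ass:gen}, let $x^0$ be an ordinary point of defect $m$. There are $\rho,C,T_0>0$, depending on the system and $x^0$, such that the following holds for $0<T\le T_0$. Put $\rho_T:=\rho T^{m-1/2}$ and $\cB_T:=\{u:\|u\|\le\rho_T\}$.

(i) For $u\in\cB_T$ and $\Pi\in\{\cM,\cN,\cG\}$,
\[
\big\|\cW_T^{-1/2}\,\Pi(u)\,\cW_T^{-1/2}-\idty\big\|\le\tfrac14.
\]

(ii) If $|y|_T:=(y^\top\cW_T^{-1}y)^{1/2}\le\rho_T/2$, then $\cZ$ is a $\frac12$-contraction of $\cB_T$ into itself. Its fixed point $\bar u$ is the unique minimizer for the target $\Phi_T(\psi(y))$, and $\frac23|y|_T\le\|\bar u\|\le\frac32|y|_T$. Every target reachable with energy at most $\rho_T^2/16$ is of this form, and
\[
R^*(T)\ge\rho^2T^{2m-1}/16.
\]

(iii) If $m\ge1$, then $R^*(T)\le CT^{2m-1}$.
\end{theorem}

Thus, for any fixed $R>0$, the problem is well posed up to energy $R$ on all short horizons if and only if $m=0$. By Lemma~\ref{lem:cont}, part (iii) also produces a target of energy $O(T^{2m-1})$ that has two minimizers or a minimizer with singular Gramian.

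\begin{proof}[Proof of Theorem~\ref{thm:local}]
(i)--(ii) Work with~\eqref{eq:scaled} and $\|v\|\le\rho$. The map $\cZ$ and the norm in (i) are unaffected by linear changes of $\zeta$. By Lemma~\ref{lem:scale}, we may arrange $L_0L_0^*=\idty$ through a linear change that is bounded, with its inverse, uniformly for small $T$. The hypothesis of (ii) then reads $|y|\le\rho/2$.

For small $\rho$, trajectories stay in the ball of Lemma~\ref{lem:scale}. By Gr\"onwall's lemma, $v\mapsto L_v$ and $v\mapsto DF(v)$ are Lipschitz in operator norm, uniformly in $T$. Both equal $L_0$ at $v=0$, so both stay within $\frac1{10}$ of $L_0$ for small $\rho$. This gives (i) and $\|\cZ(v)\|\le\frac{11}{10}\cdot\frac43|y|\le\frac32|y|$. The Lipschitz constant of $\cZ$ is $O(|y|)$, hence at most $\frac12$ after decreasing $\rho$.

As in~\cite{tyc}, the fixed point satisfies $F(\bar v)=L_{\bar v}\bar v=y$, which also gives $|y|\le\frac{11}{10}\|\bar v\|$. A minimizer $v$ for the same target has $\|v\|\le\|\bar v\|\le\rho$, so it is regular and $v=DF(v)^*p$ for some $p$. Applying $L_v$ gives $p=\cG(v)^{-1}y$. Hence $v=\cZ(v)$, and $v=\bar v$. Finally, $\|v\|\le\rho/4$ implies $|F(v)|\le\rho/2$, and Lemma~\ref{lem:cont} gives continuity.

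(iii) Let $v_\lambda$ be the control of the extremal of~\eqref{eq:scaled} with $p(0)=\lambda\pi$. By Lemma~\ref{lem:scale} and compactness of $[0,1]$, the conclusions of Lemma~\ref{lem:ray} persist for small $T$. Also $\|v_\lambda\|^2<C$ with $C$ independent of $T$ and $\lambda$. A $(d+1)$-dimensional space meets $\ker DF(v_1)$ nontrivially, so $v_1$ is not a minimizer by~\eqref{eq:second}.

Suppose the problem is well posed up to energy $R=CT^{2m-1}$. Let $I\ni0$ be the set of $\lambda\in[0,1]$ for which $v_\lambda$ corresponds to a minimizer of~\eqref{eq:sys}. It is closed, since minimizers depend continuously on the target in $\cR_R$.

Let $\lambda\in I$. As $v_\lambda$ is regular, a neighborhood of its endpoint lies in $\cR_R$. After shrinking this neighborhood, its minimizers are close to $v_\lambda$, so they are regular and stay in the chart. By~\eqref{eq:mult}, the initial covector $p(0)$ of the minimizer is a continuous function of the target. This function is injective, because $p(0)$ determines the extremal. By invariance of domain, its image contains a neighborhood of $\lambda\pi$. Thus $I$ is open in $[0,1]$, so $1\in I$, a contradiction.
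\end{proof}

The defect also restricts what can happen on a fixed horizon.

\begin{corollary}\label{cor:fixed}
In Theorem~\ref{thm:local}, let $B_t$ be independent of $x$. Suppose that on some horizon every target reachable from $x^0$ has exactly one minimizer, and that it is regular. Then $m=0$.
\end{corollary}

\begin{proof}
Since $\dot p=-D_xN_t^\top p$, extremals exist for all times. By Lemma~\ref{lem:cont} and the preceding argument, the initial covectors of minimizers form a nonempty, open and closed subset of $\R^d$. All extremals from $x^0$ are therefore minimizing on this horizon, hence on shorter ones. If $m\ge1$, the control $v_1$ above contradicts this.
\end{proof}

\subsection{Saturating networks with arbitrary endpoints}

We now remove all restrictions on the endpoints and the energy, for the systems
\begin{equation}\label{eq:net}
\dot x=Ax+b+\sum_{j=1}^nw_j\,\sigma_j(c_j^\top x)+Bu.
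\end{equation}

\begin{assumption}\label{ass:net}
The vectors $w_j,c_j\in\R^d$ are nonzero, and the $c_j$ are pairwise nonparallel. Each $\sigma_j$ is $C^\infty$, with $\sigma_j'>0$ and $\sigma_j'(z)+|\sigma_j''(z)|=O(z^{-2})$ as $|z|\to\infty$.
\end{assumption}

This allows $\tanh$, $\arctan$ and the logistic function, with arbitrary positive gains and thresholds. Let $Lv:=\int_0^Te^{(T-t)A}Bv(t)\,dt$ and $W_c:=LL^*$. The extremals of the linear part solve
\begin{equation}\label{eq:lin}
\dot{\bar x}=A\bar x+BB^\top\bar p,\qquad\dot{\bar p}=-A^\top\bar p.
\end{equation}
We need two lemmas, proved in Appendices~\ref{a:large} and~\ref{a:newton}. In the first, time is shifted to $[-T/2,T/2]$.

\begin{lemma}\label{lem:large}
Let $(A,B)$ be controllable, and let every pair of states have exactly one minimizer for~\eqref{eq:net} on the horizon $T$. Fix $j$ and a solution of~\eqref{eq:lin} with $c_i^\top\bar x\not\equiv0$ for all $i\ne j$. Assume that $c_j^\top\bar x\not\equiv0$, or else that
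\begin{equation}\label{eq:alt}
B^\top c_j\ne0,\qquad ABB^\top c_j\in\operatorname{Ran}B.
\end{equation}
Let $(x_\eps,p_\eps)$ be extremals of~\eqref{eq:net} with $\eps^2(x_\eps,p_\eps)(0)\to(\bar x,\bar p)(0)$ as $\eps\downarrow0$. Then $\eps^2(x_\eps,p_\eps)\to(\bar x,\bar p)$ uniformly. For small $\eps$, their controls are minimizers whose endpoint Gramians have uniformly bounded inverses.
\end{lemma}

\begin{lemma}\label{lem:newton}
Let $U(z)=\alpha z+\beta\sigma(z)$, with $\beta\ne0$ and $\sigma$ as in Assumption~\ref{ass:net}. There are a solution of $Z''=-U'(Z)$ with $Z'(0)=0$ and a function $\chi\in C_c^\infty(\R)$ such that
\[
\int_\R\big(\chi'^2-U''(Z)\chi^2\big)\,ds<0.
\]
\end{lemma}

\begin{theorem}[Rigidity]\label{thm:global}
Under Assumption~\ref{ass:net}, the following are equivalent for~\eqref{eq:net}.

(a) On some horizon, every pair of states is joined by exactly one minimizer.

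(b) This holds on every sufficiently short horizon.

(c) The pair $(A,B)$ is controllable, and for every $j$ there are $\beta_j,\mu_j\in\R$ with
\begin{equation}\label{eq:rigid}
w_j=\beta_jBB^\top c_j,\qquad A^\top c_j=\mu_jc_j.
\end{equation}
Under (c), Picard iteration of the Gramian map~\eqref{eq:iter} below computes the minimizer on short horizons from any initial guess. Its contraction ratio is $O(T^2)$, uniformly in the endpoints.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Clearly (b) implies (a).

\emph{(c) implies (b).} Choose $\Psi$ with $\nabla\Psi(x)=\sum_j\beta_j\sigma_j(c_j^\top x)c_j$. The feedback $u=v-B^\top\nabla\Psi(x)$ gives $\dot x=Ax+b+Bv$. The endpoint constraint becomes $Lv=y$, with $y:=x^1-e^{TA}x^0-\int_0^Te^{tA}b\,dt$. Expanding $|u|^2$ and using $Bv=\dot x-Ax-b$ yields
\[
\|u\|^2=\|v\|^2+2\int_0^T\Upsilon(x_v)\,dt-2\Psi(x^1)+2\Psi(x^0),
\]
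where
\[
\Upsilon(x):=\tfrac12|B^\top\nabla\Psi|^2+\textstyle\sum_j\beta_j\sigma_j(c_j^\top x)\,c_j^\top(\mu_jx+b).
\]
By Assumption~\ref{ass:net}, $\Lambda:=\sup\|D^2\Upsilon\|$ is finite. The linear part $S$ of $v\mapsto x_v$ has norm at most $Te^{T\|A\|}\|B\|$ from $L^2$ to $L^2$. If $\Lambda\|S\|^2<1$, the energy is strongly convex in $v$. Its unique minimizer on $\{Lv=y\}$ is characterized by $v+S^*\nabla\Upsilon(x_v)\in\operatorname{Ran}L^*$. It is therefore the fixed point of
\begin{equation}\label{eq:iter}
v\mapsto L^*W_c^{-1}y-(\idty-L^*W_c^{-1}L)\,S^*\nabla\Upsilon(x_v).
\end{equation}
As $\idty-L^*W_c^{-1}L$ is an orthogonal projection, this map contracts $\cX$ with ratio $\Lambda\|S\|^2$.

\emph{(a) implies (c).} The $\sigma_j$ are bounded, so
\begin{equation}\label{eq:bounded}
\cE(u)=e^{TA}x^0+Lu+O(1)
\end{equation}
uniformly in $(x^0,u)$. Thus (a) forces $L$ to be onto, and $(A,B)$ is controllable. Suppose~\eqref{eq:rigid} fails for some $j$, and write $c,w,\sigma$ for $c_j,w_j,\sigma_j$. We construct a large minimizer along which $c^\top x$ has zero leading-order velocity at a finite value, and show that it violates~\eqref{eq:second}. Time runs over $[-T/2,T/2]$.

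\emph{Step 1: a tangent linear extremal.} Let $\nu:=|B^\top c|^2$, and consider the following linear forms in $(x,p)$:
\[
\begin{gathered}
z_0:=c^\top x,\qquad z_1:=c^\top(Ax+BB^\top p),\\
z_2:=c^\top A(Ax+BB^\top p)-c^\top BB^\top A^\top p.
\end{gathered}
\]
Along~\eqref{eq:lin}, $\dot z_0=z_1$ and $\dot z_1=z_2$. A linear form vanishes on $\cS:=\{z_0=z_1=0\}$ exactly when it is a combination of $z_0$ and $z_1$. For the nonzero form $w^\top p$, this is condition~\eqref{eq:rigid}, which fails. Choose $(\bar x,\bar p)(0)\in\cS$ so that each of $w^\top p$, $z_2$ and the $c_i^\top x$ is nonzero there, unless it vanishes on all of $\cS$. Let $\kappa\ne0$ and $\omega$ be the values of $w^\top p$ and $z_2$.

If $\nu>0$, then $z_1$ involves $p$. Since the $c_i$ are nonparallel, $c_i^\top\bar x(0)\ne0$ for $i\ne j$. If $\omega\ne0$, then $c^\top\bar x\not\equiv0$. If $\omega=0$, then $z_2$ is a combination of $z_0$ and $z_1$, and comparing the terms in $p$ gives~\eqref{eq:alt}.

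If $\nu=0$, then $\omega\ne0$. Otherwise $\operatorname{span}\{c,A^\top c\}$ would be an $A^\top$-invariant subspace of $\ker B^\top$, contradicting controllability. If $c_i^\top\bar x(0)=0$ for some $i\ne j$, then $c_i^\top x=\alpha_0z_0+\alpha_1z_1$ with $\alpha_1\ne0$, so this zero of $c_i^\top\bar x$ is simple.

Lemma~\ref{lem:large} thus applies in both cases.

\emph{Step 2: the motion near the tangency.} For $z_*\in\R$, to be chosen, let $(x,p)$ be the extremal of~\eqref{eq:net} with
\[
x(0)=\eps^{-2}\bar x(0)+z_*c/|c|^2,\qquad p(0)=\eps^{-2}\bar p(0).
\]
Along it, $z_0(0)=z_*$, $z_1(0)=O(1)$, and
\begin{equation}\label{eq:z}
\begin{gathered}
\dot z_0=z_1+O(1),\\
\dot z_1=z_2-\textstyle\sum_i(c^\top BB^\top c_i)\,\sigma_i'(c_i^\top x)\,w_i^\top p+O(1).
\end{gathered}
\end{equation}
If $\nu=0$, the sum vanishes. If $\nu>0$, then $\sigma_i'(c_i^\top x)\to0$ uniformly near $t=0$ for $i\ne j$. Apply Lemma~\ref{lem:large} and continuous dependence to the pair $(z_0(\eps s),\eps z_1(\eps s))$. This shows that $z_0(\eps s)$ converges locally uniformly to the solution of
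\[
Z''=\omega-\nu\kappa\,\sigma'(Z),\quad Z(0)=z_*,\quad Z'(0)=0.
\]
For small $\eps$ the control is a regular minimizer. Let $N$ denote the drift of~\eqref{eq:net}. Then~\eqref{eq:second} says that
\[
\cQ(h,v):=\|v\|^2-\sum_i\int(w_i^\top p)\,\sigma_i''(c_i^\top x)\,(c_i^\top h)^2dt
\]
is nonnegative on \emph{admissible} pairs, meaning $\dot h=DN(x)h+Bv$ and $h(\pm T/2)=0$.

\emph{Step 3: an almost admissible negative direction.} We find $z_*$ and pairs $(h_0,v_0)$, with $h_0$ bounded, $h_0(\pm T/2)=0$ and $\|v_0\|=O(\eps^{-1/2})$, such that
\begin{equation}\label{eq:almost}
\begin{gathered}
\|\dot h_0-DN(x)h_0-Bv_0\|_{L^1}=O(\eps),\\
\textstyle\sum_i\int|\sigma_i''(c_i^\top x)|\,|h_0|\,dt=O(\eps),\\
\lim_{\eps\downarrow0}\eps\,\cQ(h_0,v_0)<0.
\end{gathered}
\end{equation}

If $\nu>0$, take $z_*$ and $\chi$ from Lemma~\ref{lem:newton} for $U(z)=-\omega z+\nu\kappa\sigma(z)$, and set
\[
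h_0=\frac{\chi(t/\eps)}{\nu}BB^\top c,\qquad v_0=\frac{\chi'(t/\eps)}{\eps\nu}B^\top c.
\]
Then $\dot h_0=Bv_0$ and the support has length $O(\eps)$, which gives the first two estimates. The terms $i\ne j$ vanish in the limit, so $\eps\,\cQ(h_0,v_0)\to\nu^{-1}\int(\chi'^2-U''(Z)\chi^2)\,ds<0$.

If $\nu=0$, choose a small $t_1>0$ independent of $\eps$. By~\eqref{eq:z}, $|z_0(\eps s)|\ge|\omega|s^2/4-O(1)$ for $|\eps s|\le t_1$. By Step~1, for $i\ne j$ either $c_i^\top x$ or its derivative has modulus at least a fixed multiple of $\eps^{-2}$ throughout $[-t_1,t_1]$. The integral of $(\sigma_i'+|\sigma_i''|)(c_i^\top x)$ over this interval is therefore $O(\eps)$ for $i=j$ and $O(\eps^2)$ otherwise. By controllability, fix a pair with $\dot h_0=Ah_0+Bv_0$, supported in $[-t_1,t_1]$, with $c^\top h_0(0)=1$. The first two estimates follow, and dominated convergence gives
\[
\begin{gathered}
\eps\,\cQ(h_0,v_0)\to-\kappa f'(z_*),\\
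f(z):=\int_\R\sigma'(z+\omega s^2/2)\,ds.
\end{gathered}
\]
The function $f$ is positive and tends to $0$ at $\pm\infty$. Hence $f'$ takes both signs, and we choose $z_*$ with $\kappa f'(z_*)>0$.

\emph{Step 4: correction.} The endpoint Gramians have bounded inverses. By the first estimate in~\eqref{eq:almost}, there is thus an admissible pair with $\|h-h_0\|_\infty+\|v-v_0\|=O(\eps)$. Since $p=O(\eps^{-2})$, the second estimate gives $\cQ(h,v)-\cQ(h_0,v_0)=O(1)$. Hence $\cQ(h,v)<0$ for small $\eps$, a contradiction.
\end{proof}

\section{Examples}\label{s:ex}

\subsection{Computing the defect}

\subsubsection{Fully actuated, planar and linearizable systems}

The defect vanishes at ordinary points if $K_0=\R^d$, or if $k=1$ and $K_1=\R^2$. These cases cover smooth versions of the two general model classes in~\cite{tyc}. It also vanishes when every $K_j$ is involutive, as for autonomous systems linearizable by static feedback. Theorem~\ref{thm:local} then gives convergence up to an energy of order $1/T$.

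\subsubsection{Perturbed chains of integrators}

Let $1\le r\le d-2$ and
\[
\begin{gathered}
\dot x_1=u,\qquad\dot x_i=x_{i-1}\quad(1<i<d),\\
\dot x_d=x_{d-1}+1-\cos x_r.
\end{gathered}
\]
Here $g^j=\pm e_{j+1}+f_je_d$, with $e_{j+1}:=0$ for $j\ge d$. We have $f_j=0$ for $j<r$ and $f_r=\pm\sin x_r$, and $f_j$ involves only the $x_i$ with $2r-j\le i\le r$. Hence $[g^i,g^j]=0$ for $i+j<2r-1$. Near the origin, $[g^{r-1},g^r]=\pm\cos(x_r)e_d\notin K_{d-2}$ and $K_{d-1}=\R^d$. The origin is therefore ordinary, with $m=\max\{0,d-2r\}$.

Every value of $m$ thus occurs. The case $d=4$, $r=2$ has $m=0$ although $K_2$ is not involutive, so vanishing defect is strictly weaker than feedback linearizability.

\subsection{Hopfield networks}

Let $\mathsf D$ be diagonal, let $\sigma$ act componentwise, and consider
\begin{equation}\label{eq:hop}
\dot x=-\mathsf Dx+b+W\sigma(x)+Bu.
\end{equation}

\subsubsection{Driving a subset of the neurons}

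The following is proved in Appendix~\ref{a:quarter}.

\begin{proposition}\label{pro:quarter}
Let $\sigma=\tanh$ and $B=[e_1\cdots e_k]$. For every diagonal $\mathsf D$ and almost every $(W,b,x^0)$, the point $x^0$ is ordinary and $m=\max\{0,\lceil d/k\rceil-4\}$.
\end{proposition}

For such data, $R^*(T)\to\infty$ as $T\to0$ if at least a quarter of the neurons are driven. Otherwise $R^*(T)$ has exact order $T^{2\lceil d/k\rceil-9}$ and tends to zero.

\subsubsection{Uniqueness for all endpoints}

Let $\sigma$ satisfy Assumption~\ref{ass:net}. Take $c_j=e_j$ and $w_j=We_j$, omitting zero columns. Theorem~\ref{thm:global} shows that~\eqref{eq:hop} has property (a) if and only if $(\mathsf D,B)$ is controllable and
\[
W=BB^\top\operatorname{diag}(\beta)\quad\text{for some }\beta\in\R^d.
\]
This class contains nonlinear single-input networks of every dimension. For $B=\idty$, it contains only uncoupled neurons.

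In particular, the three-neuron network simulated in~\cite{tyc} has, on every horizon, endpoints with at least two minimizers. This is consistent with the conditional theorem of~\cite{tyc}. It shows that uniform coercivity, which holds for that network, does not by itself give uniqueness.

\section{CONCLUSIONS}\label{s:concl}

At ordinary points and on short horizons, the mixed-Gramian synthesis is valid in the chart $\psi$ up to an energy of order $T^{2m-1}$. For $m\ge1$ this is, up to a constant, the whole range in which the problem is well posed. For saturating networks, uniqueness for all endpoints on some horizon is equivalent to controllability of $(A,B)$ together with~\eqref{eq:rigid}.

Theorem~\ref{thm:local} has three limits. It gives no upper bound when $m=0$. It does not cover points that are not ordinary, and so omits the unicycle. Finally, part (iii) does not say whether uniqueness or continuity is the property that fails. Whether two minimizers must always occur at that energy scale remains open.

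\appendices
\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:scale}}\label{a:scale}

Let $Y$ be the matrix with columns $Y_i$, and write $[Y_i,Y_j]=\sum_l\gamma_{ij}^lY_l$. By~\eqref{eq:defect}, $\gamma_{ij}^l$ vanishes near $x^0$ if $\ell_l>\ell_i+\ell_j+m$. Write $D\psi(\xi)=Y(\psi(\xi))\Theta(\xi)$. Differentiating $\partial_\theta\psi(\theta\xi)=Y(\psi(\theta\xi))\xi$ with respect to $\xi$ shows that $J(\theta):=\theta\,\Theta(\theta\xi)$ solves
\[
\begin{gathered}
J'=\idty-\Xi J,\qquad J(0)=0,\\
\Xi_{lj}:=\textstyle\sum_i\xi_i\gamma_{ij}^l(\psi(\theta\xi)).
\end{gathered}
\]
For $\xi=\Delta_T\zeta$, the entries of $\Delta_T^{-1}\Xi\Delta_T$ are
\begin{equation}\label{eq:entries}
\textstyle\sum_i\zeta_i\,T^{m+\ell_i+\ell_j-\ell_l}\,\gamma_{ij}^l(\psi(\theta\Delta_T\zeta)),
\end{equation}
and no negative power of $T$ occurs. Hence $\Theta_T(\zeta):=\Delta_T^{-1}\Theta(\Delta_T\zeta)\Delta_T$ is smooth up to $T=0$. It equals $\idty$ at $\zeta=0$, so it is invertible on a small fixed ball.

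Write $\hat B_t=YH(t,\cdot)$. Since $\partial_t^j\hat B_te_a|_{t=0}=g_a^j\in K_j$, the $i$th row of $H$ vanishes to order $\ell_i$ at $t=0$. Thus $H=\operatorname{diag}(t^{\ell_i})\tilde H$ with $\tilde H$ smooth, and
\[
\Gamma_T(\tau,\zeta)=\Theta_T(\zeta)^{-1}\operatorname{diag}(\tau^{\ell_i})\,\tilde H(T\tau,\psi(\Delta_T\zeta)).
\]
This gives the extension, with $P(\tau)=\operatorname{diag}(\tau^{\ell_i})\tilde H(0,x^0)$. Clearly $\operatorname{Ran}P_j\subset E_j$. Equality holds because $Y_i=g_{a_i}^{\ell_i}$ gives $\ell_i!\,P_{\ell_i}e_{a_i}=e_i$.

Let $m\ge1$. Then $\Delta_T\to0$, and~\eqref{eq:entries} tends to $\operatorname{ad}_\zeta$, where
\[
[e_i,e_j]_0:=\textstyle\sum_{l:\,\ell_l=\ell_i+\ell_j+m}\gamma_{ij}^l(x^0)e_l.
\]
So $\Theta_0(\zeta)$ is the series in~\eqref{eq:limit}. It is invertible for every $\zeta$, since $\operatorname{ad}_\zeta$ raises levels and is nilpotent. Any radius $r$ is therefore allowed. If $[\cdot,\cdot]_0$ were zero, expanding $g_a^i$ and $g_{a'}^j$ in the frame $Y$ would put their bracket at $x^0$ in $K_{i+j+m-1}+K_{\max(i,j)}=K_{i+j+m-1}$. This contradicts the minimality of $m$.\qed

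\subsection{Proof of Lemma~\ref{lem:ray}}\label{a:ray}

Let $l$ be the least value of $i+j$ with $[E_i,E_j]_0\ne0$. Brackets have no component below level $l+m$, and double brackets have none up to that level. Write $\zeta_{(j)}$ for the component in $E_j$. By~\eqref{eq:limit}, $\zeta_{(j)}'=\tau^jP_jv$ for $j<l+m$, and
\[
\zeta_{(l+m)}'=\tau^{l+m}P_{l+m}v+\tfrac12\textstyle\sum_{i+j=l}[\zeta_{(i)},\tau^jP_jv]_0.
\]
The equation of each higher level involves only lower levels.

Choose $\pi\in E_{l+m}$ not orthogonal to $\sum_{i+j=l}[E_i,E_j]_0$. Then $\pi^\top\zeta(1)$ is a linear function of $v$ plus $\frac12Q(v)$, where
\[
\begin{gathered}
Q(v)=\tfrac12\iint\operatorname{sgn}(\tau-s)\,v(s)^\top\Omega(s,\tau)v(\tau)\,ds\,d\tau,\\
\Omega(s,\tau)_{aa'}:=\pi^\top[P(s)e_a,P(\tau)e_{a'}]_0.
\end{gathered}
\]
The kernel is symmetric. Since $\operatorname{Ran}P_j=E_j$, some entry $\Omega_{aa'}$ is a nonzero polynomial. For all but finitely many $s\in(0,1)$, the function $\tau\mapsto\operatorname{sgn}(\tau-s)\Omega_{aa'}(s,\tau)$ fails to be analytic exactly at $s$. These functions are linearly independent, so $Q$ has infinite rank. Multiplying $\pi$ by a real number of suitable sign and size, we obtain a $(d+1)$-dimensional space on which $\|v\|^2-Q(v)$ is negative definite.

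The extremal with $p(0)=\lambda\pi$ has $p=\lambda\pi+q$, where $q$ lies in the levels $j\le l$. Indeed, for such $p$,
\[
p^\top\Gamma_0v=p^\top Pv+\tfrac\lambda2\pi^\top[\zeta,Pv]_0
\]
involves only these levels of $\zeta$. The equations for $q$ and for these levels are affine, and the other levels follow by quadrature. The extremal therefore exists on $[0,1]$. As $q(1)^\top\zeta(1)$ is linear in the control for fixed $q(1)$, the form in~\eqref{eq:second} is $\|v\|^2-\lambda Q(v)$.

It remains to prove regularity. For $0<\theta\le1$, letting $T\to0$ in the definition of $\Gamma_{\theta T}$ gives $\Gamma_0(\tau,\zeta)=\theta^m\Delta_\theta^{-1}\Gamma_0(\theta\tau,\Delta_\theta\zeta)$. The substitution
\[
(\zeta,v,p)\mapsto\big(\Delta_\theta^{-1}\zeta,\ \theta^{1-m}v,\ \theta^{1-2m}\Delta_\theta p\big)(\theta\,\cdot)
\]
thus identifies $(\Sigma_0)$ on $[0,\theta]$ with $(\Sigma_0)$ on $[0,1]$. It sends the extremal with parameter $\lambda$ to the one with parameter $\theta^{l+1}\lambda$. For small $\theta$ the latter control is close to zero, hence regular. So the linearization along the original extremal is controllable on $[0,\theta]$, and therefore on $[0,1]$.\qed

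\subsection{Proof of Lemma~\ref{lem:large}}\label{a:large}

For a pair of endpoints $\eta=(\eta^0,\eta^1)$, let $(\bar x_\eta,\bar p_\eta)$ be the solution of~\eqref{eq:lin} joining them. By controllability, $G(\eta):=(\bar x_\eta,\bar p_\eta)(0)$ is a linear isomorphism of $\R^{2d}$. Let $\cO$ be a closed ball about the endpoints of $\bar x$. Take it so small that $c_i^\top\bar x_\eta\not\equiv0$ on $\cO$ whenever $c_i^\top\bar x\not\equiv0$.

For $\eta\in\cO$, let $u$ be the minimizer of~\eqref{eq:net} with endpoints $\eps^{-2}\eta$, and let $x$ be its trajectory. Put $y:=\eps^{-2}(\eta^1-e^{TA}\eta^0)$ and $u_0:=L^*W_c^{-1}y=\eps^{-2}B^\top\bar p_\eta$. By~\eqref{eq:bounded} and Brouwer's theorem, a control $L^*W_c^{-1}y'$ with $y'=y+O(1)$ joins these endpoints. Hence $\|u\|\le\|u_0\|+O(1)$. Again by~\eqref{eq:bounded}, the projection of $u$ on $\operatorname{Ran}L^*$ is $u_0+O(1)$. Pythagoras' theorem gives $\|u-u_0\|=O(\eps^{-1})$. Thus $\eps^2u\to B^\top\bar p_\eta$ in $L^2$ and $\eps^2x\to\bar x_\eta$ in $C^0$, uniformly on $\cO$.

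Consider any sequence with $\eps\to0$ whose endpoint data converge to some $\eta\in\cO$. A nonzero analytic function has finitely many zeros on a compact interval, so $\sigma_i'(c_i^\top x)\to0$ almost everywhere whenever $c_i^\top\bar x_\eta\not\equiv0$. Along a subsequence, $DN(x)$ therefore converges weakly-$*$ in $L^\infty$ to $A+\delta(t)w_jc_j^\top$, where $\delta=0$ unless~\eqref{eq:alt} holds. The state-transition matrices then converge uniformly.

We claim that
\begin{equation}\label{eq:obs}
\dot q=-A^\top q+\delta\phi\,c_j,\quad B^\top q\equiv0\quad\Longrightarrow\quad q\equiv0
\end{equation}
for any bounded scalar function $\phi$. Under~\eqref{eq:alt}, differentiating $c_j^\top BB^\top q\equiv0$ gives $|B^\top c_j|^2\delta\phi=0$. So $\delta\phi=0$ in all cases, and controllability proves the claim.

Applied to solutions of the limiting adjoint equation,~\eqref{eq:obs} shows that the limiting Gramian is invertible. Hence $u$ is eventually regular. By~\eqref{eq:mult}, $\eps^2p$ converges uniformly to a solution $\tilde p$ of that equation with $B^\top\tilde p=B^\top\bar p_\eta$. Applying~\eqref{eq:obs} to $\tilde p-\bar p_\eta$ gives $\tilde p=\bar p_\eta$. Since $\cO$ is compact, the inverse Gramians are bounded for small $\eps$, and $\eps^2p\to\bar p_\eta$, both uniformly on $\cO$.

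By uniqueness and Lemma~\ref{lem:cont}, $G_\eps(\eta):=\eps^2(x,p)(0)$ is continuous on $\cO$. It converges uniformly to $G$. By Brouwer's theorem, its image contains a fixed ball about $(\bar x,\bar p)(0)$ for small $\eps$. The given extremal therefore belongs to a minimizer with endpoints $\eps^{-2}\eta_\eps$, where $\eta_\eps\in\cO$. As $G$ is invertible, $\eta_\eps$ tends to the center of $\cO$, and the assertions follow.\qed

\subsection{Proof of Lemma~\ref{lem:newton}}\label{a:newton}

Suppose the conclusion fails, and let $Z(s;z)$ be the solution released from rest at $z$. The function $\partial_zZ$ is even in $s$, equals $1$ at $s=0$, and solves $h''+U''(Z)h=0$. If it vanished at $\pm s_1$, the first Dirichlet eigenvalue on any larger interval would be negative, which would provide $\chi$. So $Z(s;z)$ is strictly increasing in $z$ for every $s$.

Replacing $z$ by $-z$ and $\sigma(z)$ by $-\sigma(-z)$ if necessary, assume $\alpha>0$, or $\alpha=0<\beta$. Then $U'>0$ near $+\infty$. If $U'$ had a zero, a solution released to the right of the largest zero would reach it in finite time and meet the constant solution. Thus $U'>0$ everywhere.

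If $\alpha=0$, then $Z'(s;z)\to-\sqrt{2(U(z)-U(-\infty))}$ as $s\to\infty$. A solution released higher eventually overtakes one released lower, a contradiction.

If $\alpha>0$, then $U$ is a diffeomorphism of $\R$. Write $(U^{-1})'=1/\alpha+\varphi$, where $\varphi$ never vanishes and $\varphi(y)=O(y^{-2})$. The time needed to fall from rest at height $U=E$ to height $U=E_0$ is
\[
\frac{\sqrt{2(E-E_0)}}{\alpha}+\int_{E_0}^E\frac{\varphi(y)\,dy}{\sqrt{2(E-y)}}.
\]
It increases with $E$, since solutions do not cross. Compare two values of $E$ and let $E_0\to-\infty$. The first terms cancel in the limit, so
\[
E\mapsto\int_{-\infty}^E\frac{\varphi(y)\,dy}{\sqrt{2(E-y)}}
\]
is nondecreasing. This function tends to $0$ at $\pm\infty$ and never vanishes, which is impossible.\qed

\subsection{Proof of Proposition~\ref{pro:quarter}}\label{a:quarter}

Put $\ell:=\lceil d/k\rceil-1$. We have $g_a^1=\mathsf D_{aa}e_a-\sigma'(x_a)We_a$, so $K_0$ and $K_1$ are constant subspaces and hence involutive. The identity $[g_a^0,g_{a'}^2]=\cL[g_a^0,g_{a'}^1]-[g_a^1,g_{a'}^1]$ then shows that~\eqref{eq:defect} holds with $m=0$ whenever $i+j\le2$. Thus $m\le\max\{0,\ell-3\}$ wherever $K_\ell=\R^d$. The same inclusions show that, modulo $K_2$, the bracket $[g_1^1,g_1^2]$ is a nonzero multiple of
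\begin{equation}\label{eq:obstruction}
D^2N(We_1,We_1)=\textstyle\sum_i\sigma''(x_i)W_{i1}^2\,We_i.
\end{equation}

It suffices to show that, almost everywhere, $\dim K_j=\min\{d,(j+1)k\}$ for all $j$ and, if $\ell\ge4$, that~\eqref{eq:obstruction} lies outside $K_{\ell-1}$. These conditions are open. They amount to the nonvanishing of finitely many analytic functions of $(W,b,x)$, so one example is enough.

Given $x$ and $W$, choose $b$ with $N(x)=0$. Then $g_a^j(x)=(-A)^je_a$, where $A=-\mathsf D+W\operatorname{diag}\sigma'(x)$ can be prescribed through $W$. Take $Ae_i=e_{i+k}$ for $i\le d-k$ and $Ae_i=0$ otherwise. All ranks are then maximal.

If $\ell\ge4$, take $x=e_r$ with $r=d-k$. Only the term $i=r$ remains in~\eqref{eq:obstruction}. The vector $We_r$ is a nonzero multiple of $e_d+\mathsf D_{rr}e_r$, which is not in $K_{\ell-1}$. A small change of $W_{r1}$ makes that entry nonzero and preserves the other properties.\qed

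\end{document}
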